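# Global Optimization and Pure Privacy of Projected Langevin Monte Carlo Without Removing the Bias

Claude

*Autonomous unpublished manuscript*

***Abstract*—Projected Langevin Monte Carlo (P-LMC) converges at a dimension-free rate, but its limit can be far from the Gibbs measure unless the step size $\eta$ shrinks with the dimension $d$. This paper shows that two main uses of the Gibbs measure do not require this bias to be small. The first is global optimization of an $M$-smooth non-convex function on a convex set of Gaussian width $w$. With cyclic step sizes and a high enough temperature, the best iterate, refined by one gradient step, is $\alpha$-optimal after $\exp(O(Mw^2/\alpha))$ iterations. This exponent is optimal among first-order methods in the worst case. On some instances of bounded width, a constant step size succeeds in $O(1)$ iterations while every $\eta\le 1/(2d^2)$ needs $e^{\Omega(d)}$. The second use is privacy. For smooth Lipschitz losses and a stable step size, the last iterate of full-batch P-LMC satisfies pure differential privacy, uniformly in the number of iterations. For non-convex losses, the privacy bound includes a mixing-time term. For convex losses, tuned P-LMC attains the minimax excess empirical risk under pure privacy up to a squared logarithm.**

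## I. Introduction

The Gibbs measure $\pi\propto e^{-\beta F}$ of an objective $F$ has two well-known uses. For large inverse temperature $\beta$, it concentrates near the global minimizers of $F$, even when $F$ is non-convex [5], [6]. When $F$ is an empirical risk, a sample from $\pi$ is differentially private, and is known as the exponential mechanism [16], [17]. A standard way to approximate $\pi$ on a constrained domain is to discretize the Langevin dynamics

$$\mathrm dX_t=-\beta\nabla F(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$$

and project after each step.

**Definition 1.** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex, and let $F=\frac1n\sum_{i=1}^nF_i$. Given $\beta\ge0$, a step size $\eta>0$, a batch size $b\le n$, and $X_0\in\mathcal K$, P-LMC is the chain*

$$X_{k+1}=\Pi_{\mathcal K}\big[\psi_{B_k}(X_k)+\sqrt{2\eta}\,Z_k\big],\qquad \psi_B(x)=x-\frac{\eta\beta}{b}\sum_{i\in B}\nabla F_i(x).$$

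*Here $\Pi_{\mathcal K}$ is the Euclidean projection, $B_k$ is a uniform batch of size $b$, and $Z_k\sim\mathcal N(0,\mathbb I_d)$. All batches and noises are independent.*

The convergence of this chain is now well understood. Altschuler and Talwar [3] determined its mixing time for convex potentials. Daeijavad and Asoodeh [1] proved exponential convergence for all smooth potentials through the contraction of $\mathsf E_\gamma$-divergence, and later identified the sharp exponent [2]; see also [4]. None of these bounds involves $d$.

However, they all describe convergence to the *biased* stationary distribution $\pi^\eta$. If $\mathcal K$ is a ball of diameter $D$ and $\eta d\gg D^2$, nearly all the mass of $\pi^\eta$ lies on the boundary, to which $\pi$ gives no mass. The usual remedy is to decrease $\eta$ until $\pi^\eta\approx\pi$, and this brings the dimension back. We ask what the chain achieves when this remedy is not applied.

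### A. Contribution

We analyze the discrete chain directly and never compare it with $\pi$.

1. **Global optimization.** For smooth non-convex objectives, the time needed to approach a global minimizer is governed by $\min\{d,w/\sqrt{2\eta}\}$, where $w$ is the Gaussian width of $\mathcal K$ (Theorem 1). In the worst case this exponent is tight, up to a logarithm, for each constant step size in the range of that theorem (Theorem 2). The bias can therefore produce an exponential speedup.

2. **Pure privacy.** Take two chains with the same initialization and nearby update maps, one of which is Lipschitz. Under mild step-size conditions, their laws have a bounded likelihood ratio at all times (Theorem 3). Equivalently, their $\mathsf E_\gamma$-divergence is exactly zero for an explicit $\gamma$. This turns any mixing-time bound into a pure privacy guarantee, with or without convexity.

3. **Optimal private risk.** For smooth Lipschitz convex losses, ordinary full-batch projected gradient descent with Gaussian noise is minimax optimal under pure privacy, up to a squared logarithm (Theorem 4).

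### B. Related Works

Global guarantees for Langevin algorithms usually pass through the Gibbs measure [5], [6]. They require $\beta$ to grow with $d$, and their worst-case iteration bounds are exponential in $\beta$. The best iterate was studied in [7], dimension-free rates under a Hilbert-space regularizer in [8], and cyclic step sizes in [9]. An exponential benefit of learning-rate decay for block-separable objectives appears in [10].

Sudakov's inequality [11] shows that $\mathcal K$ has a $\rho$-net of size $\exp(O(w^2/\rho^2))$. Exhaustive search over such a net therefore has the same exponent as our bound, and grid methods for the simplex are classical [12]. What is new here is that P-LMC attains this exponent with no net, and that it fails to do so at small step sizes. The width enters through the estimate used for constrained least squares [14] and for private convex optimization [15].

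Privacy amplification by iteration [18] gives time-uniform guarantees for the last iterate under convexity [19], [20] and without it [21], [22]. These guarantees have a finite Rényi order or a positive $\delta$. In [23], pure privacy of the Langevin diffusion is obtained from its stationary law. Other routes to pure privacy use dedicated samplers [17], [24] or an additional purification step [25]. We leave the algorithm unchanged.

Our Lemma 2 uses the Gaussian shifts of [2], [18], and is a discrete form of the estimates of Hamilton [26] and Wang [27]. Table I summarizes the comparison.

**TABLE I.** Guarantees for projected Langevin algorithms. The losses are $M$-smooth and $L$-Lipschitz, and $\alpha$ is the optimization accuracy.

| Ref | Convex | Guarantee | Bound |
|---|---|---|---|
| [6] | No | last iterate near-optimal | exponential in $\beta\gtrsim d/\alpha$ |
| Cor. 1 | No | best refined iterate near-optimal | $\exp(O(Mw^2/\alpha))$ |
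| [19] | Yes | Rényi privacy of order $q$ | $O(q\beta LD/n)$ |
| [21] | No | $(\varepsilon,\delta)$-privacy, $\delta>0$ | uniform in time |
| Cor. 2 | Yes | pure privacy | $\tilde O(\beta LD/n)$ if $\eta d\le D^2$ |
| Cor. 2 | No | pure privacy | uniform in time |

### C. Notation and Definitions

Throughout, each $F_i:\mathbb R^d\to\mathbb R$ is $M$-smooth, meaning that its gradient is $M$-Lipschitz, and $\|\nabla F_i\|\le L$ on $\mathcal K$. We write $D>0$ for the diameter of $\mathcal K$, let $Z\sim\mathcal N(0,\mathbb I_d)$, and set

$$\sigma=\sqrt{2\eta},\qquad w=\mathbb E\max_{x\in\mathcal K}\langle Z,x\rangle,\qquad d_\eta=\min\Big\{d,\frac w\sigma\Big\}.$$

Considering a diameter of $\mathcal K$ shows that $w\ge D/\sqrt{2\pi}$. The letter $C$ denotes a universal constant that may change between lines.

For $\gamma\ge1$, let $\mathsf E_\gamma(\mu\|\nu)=\sup_A[\mu(A)-\gamma\nu(A)]$. An algorithm is $\varepsilon$-differentially private ($\varepsilon$-DP, or purely private) if $\mathsf E_{e^\varepsilon}(\mu\|\mu')=0$ whenever $\mu$ and $\mu'$ are its output laws on datasets that differ in one loss $F_i$. Complete proofs are in the appendices.

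## II. Global Optimization for Non-Convex Potentials

Our starting point is that a projected Gaussian step behaves as if the dimension were $d_\eta$.

**Proposition 1.** *For $y\in\mathbb R^d$, $z\in\mathcal K$, and $P=\Pi_{\mathcal K}[y+\sigma Z]$,*

$$\mathbb E\langle\sigma Z,P\rangle\le\sigma^2d_\eta,\qquad \mathbb E\|P-z\|^2\le\|y-z\|^2+2\sigma^2d_\eta .$$

The main result of this section says that P-LMC gives substantial probability to every small ball.

**Theorem 1.** *Fix any batch size, any initialization, and any $x^\star\in\mathcal K$.*

*(a) (Constant step size.) Let $\rho=\sqrt{8\eta d_\eta}$, assume $\rho\le D$, and set $N=\lceil D^2/\rho^2\rceil$. For all $k\ge N$,*

$$\mathbb P(\|X_k-x^\star\|\le\rho)\ge\frac14\exp\Big(-8d_\eta(2+\log N)-\frac{\beta^2L^2D^2}{4d_\eta}\Big).$$

*(b) (Cyclic step sizes.) Let $0<\rho\le D$ and $N=\lceil\log_2(2D^2/\rho^2)\rceil$. Repeat the step sizes $\eta_1,\dots,\eta_N$ given by $\sqrt{2\eta_j}=2^{N-j}\rho^2/(4w)$. For every positive multiple $k$ of $N$,*

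$$\mathbb P(\|X_k-x^\star\|\le\rho)\ge\frac14\exp\Big(-\frac{64w^2}{\rho^2}-\frac{\beta^2L^2D^4}{6w^2}\Big).$$

*Proof sketch:* We steer an auxiliary chain toward $x^\star$ by shifting its noise. By Proposition 1, each step adds at most $2\sigma^2d_\eta$ to its mean squared distance from $x^\star$. The KL cost of steering is then of order $d_\eta$ per distance scale. With cyclic step sizes, these costs form a geometric series. ∎

Part (a) also holds for $\pi^\eta$, since the initialization is arbitrary. To state the consequence for optimization, let $\hat X_k$ be the point with the smallest value of $F$ among

$$\Pi_{\mathcal K}[X_j-\nabla F(X_j)/M],\qquad j\le k.$$

**Corollary 1.** *Let $0<\alpha\le MD^2$, $\rho=\sqrt{\alpha/M}$, and $0<\delta<1$. With probability at least $1-\delta$, we have $F(\hat X_k)\le\min_{\mathcal K}F+\alpha$ for $k\ge k_0\lceil\log(1/\delta)\rceil$, in each of the following cases.*

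- *The step size solves $8\eta d_\eta=\rho^2$, and $\beta LD\le d_\eta$. Then*
$$\log k_0\le C\min\Big\{d,\frac{Mw^2}{\alpha}\Big\}\log\frac{eMD^2}{\alpha}.$$
- *The step sizes are those of Theorem 1(b), and $\beta L\le w^2/(\rho D^2)$. Then*
$$\log k_0\le C\,\frac{Mw^2}{\alpha}.$$

The probability simplex and the unit $\ell_1$-ball have $w\le\sqrt{2\log(2d)}$. On these sets, cyclic P-LMC globally minimizes every $M$-smooth function in $(2d)^{O(M/\alpha)}$ iterations, which is polynomial in $d$ for fixed $M/\alpha$.

The next theorem shows that a large step size is necessary for this speedup.

**Theorem 2.** *Let $d\ge4$ and $1\le W\le\sqrt d/2$. There are a convex body $\mathcal K\subset\mathbb R^d$ with $1\le D\le2$ and $w\le2W$, a $1$-smooth function $F\le0$ with $\min_{\mathcal K}F=-1/16$, and an initial point with the following property. For every $\eta>0$, $\beta\ge0$, and $k$,*

$$\mathbb P\Big(\min_{j\le k}F(X_j)<0\Big)\le(k+1)\exp\Big(-\frac1{100}\min\Big\{d,\frac W{\sqrt{2\eta}}\Big\}\Big).$$

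*The same bound holds for the event $F(\hat X_k)<0$.*

*Proof sketch:* We take a thin cone and place the minimizer at its apex. The noise pushes the chain toward the wide end, and an exponential Lyapunov function measures this effect at every step size. ∎

For $W=1$ and $\alpha=1/32$, every $\eta\le1/(2d^2)$ needs $e^{\Omega(d)}$ iterations, at any temperature. On the same instance, Corollary 1 succeeds with constant probability in $O(1)$ iterations.

Finally, the classical packing argument [13] shows that no other first-order method has a better worst-case exponent.

**Proposition 2.** *Let $\alpha\le MD_0^2/576$ and $m=\lfloor Mw_0^2/(144\alpha)\rfloor\ge1$. There is a convex body of diameter at most $D_0$ and width at most $w_0$ on which any randomized algorithm needs at least $2^{m-1}-1$ value and gradient queries to find, with probability $1/2$, an $\alpha$-minimizer of every $M$-smooth function.*

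## III. From Mixing Time to Pure Privacy

As observed in [1], mixing compares different initializations of one chain, whereas privacy compares different chains with one initialization. In this section, we bound the second quantity by the first.

Given measurable maps $\psi,\psi':\mathcal K\to\mathbb R^d$, let $\mathsf K(x)$ be the law of $\Pi_{\mathcal K}[\psi(x)+\sigma Z]$, and define $\mathsf K'$ from $\psi'$ in the same way. Let $\mu_k$ and $\mu_k'$ be the laws of the two chains after $k$ steps from a common initialization. Let $t_{\rm mix}$ be the least $t\ge1$ such that

$$\sup_{x,x'\in\mathcal K}\mathsf{TV}(\mathsf K^t(x),\mathsf K^t(x'))\le\tfrac12 .$$

**Theorem 3.** *Assume that $2\eta\le D^2$ and that $\psi$ is $c$-Lipschitz with $1\le c\le2$. Assume also that, for all $x\in\mathcal K$,*

$$\|\psi(x)-x\|\le D,\qquad\|\psi'(x)-x\|\le D,\qquad\|\psi(x)-\psi'(x)\|\le\eta\Delta .$$

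*Set $\Lambda=1+(c^2-1)D^2/(2\eta)$ and*

$$\varepsilon=C\Delta\Big[\sqrt{\eta d}+D\log\frac{D^2}{\eta}+\frac{\Lambda^2\,\eta\,t_{\rm mix}}{D}\Big].\tag{1}$$

*Then, for every $k$,*

$$\mathsf E_{e^\varepsilon}(\mu_k\|\mu_k')=\mathsf E_{e^\varepsilon}(\mu_k'\|\mu_k)=0 .$$

*If $d$ is replaced by $\log(1+1/\delta)$ in (1), where $\delta>0$, both divergences are at most $(e^\varepsilon-1)\delta$. Moreover, $\eta\,t_{\rm mix}\le2e^{14\Lambda}D^2$.*

*Proof sketch:* Fix an event, and view its probability $m$ steps later as a function of the current state. For $m=1$, the logarithm of this function is Lipschitz, because the preimage of an event under the projection is invariant under dilation along normal rays. A Gaussian shift argument then bounds the later Lipschitz constants by the *square root* of the current oscillation of the logarithm. Iterating this bound removes the initial dependence on $d$ geometrically. Beyond the mixing time, the Lipschitz constants decay exponentially. We replace $\psi$ by $\psi'$ one step at a time and add up these constants. ∎

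No convexity or continuity is required of $\psi'$. Applying the theorem to neighboring datasets gives the following.

**Corollary 2.** *Let $b=n$, $2\eta\le D^2$, and $\eta\beta\le\min\{1/M,D/L\}$, and let $X_0$ be independent of the data. For every $k$, the iterate $X_k$ is $\varepsilon$-DP with*

$$\varepsilon=C\,\frac{\beta L}{n}\Big[\sqrt{\eta d}+D\log\frac{D^2}{\eta}+D\,e^{C\beta MD^2}\Big].$$

*If all admissible losses are convex, the last term in the bracket can be omitted.*

The standard guarantee for the exponential mechanism is $\varepsilon=2\beta LD/n$. For convex losses and $\eta d\le D^2$, P-LMC thus matches it up to a logarithm at every iteration, including those before the chain has mixed. For non-convex losses, the sharper mixing bounds of [2], or any bound valid for the loss family at hand, can be substituted in (1).

The term $\Delta\sqrt{\eta d}$ cannot be removed. Let $\mathcal K$ be a ball centered at $X_0=0$, and take $\psi(x)=x$ and $\psi'(x)=x+\eta\Delta e_1$. After one step, the likelihood ratio at the boundary point $De_1/2$ equals

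$$e^{-\sigma^2\Delta^2/8}\;\mathbb E\big[e^{\sigma\Delta\|Z\|/2}\,\big|\,\sigma\|Z\|\ge D/2\big].$$

By Jensen's inequality, this is $\exp(\Omega(\Delta\sqrt{\eta d}))$ whenever $\sigma\Delta\le1$.

## IV. Optimal Private Risk for Convex Functions

For convex losses, Proposition 1 also controls the last iterate. Combining this with Corollary 2 yields the optimal trade-off between privacy and accuracy.

**Theorem 4.** *Assume that all admissible losses are convex and that $b=n$.*

*(a) If $0<\eta\beta\le1/M$, then for all $1\le j\le k$,*

$$\mathbb EF(X_k)-\min_{\mathcal K}F\le\frac{D^2}{2\eta\beta j}+\frac{2d_\eta}{\beta}(1+\log j).$$

*(b) There is a universal constant $C_1\ge1$ with the following property. Given $\varepsilon>0$, let $\Gamma=\log(e+n\varepsilon(1+MD/L))$, and suppose that $n\varepsilon\ge2C_1d\,\Gamma$. Choose*

$$\beta=\frac{n\varepsilon}{C_1LD\,\Gamma},\qquad\eta\beta=\min\Big\{\frac1M,\frac DL\Big\},$$

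*and an initialization independent of the data. Then each iterate $X_k$, released on its own, is $\varepsilon$-DP. For all $k\ge n\varepsilon(1+MD/L)/d$,*

$$\mathbb EF(X_k)-\min_{\mathcal K}F\le5C_1\Gamma^2\,\frac{LD\,d}{n\varepsilon}.$$

*Proof sketch:* Proposition 1 bounds the noise term in the usual projected-gradient inequality. The suffix-averaging argument of [28] then transfers the resulting bound to the last iterate. ∎

Bassily, Smith, and Thakurta [17] proved that, for $\varepsilon\le1$, every $\varepsilon$-DP algorithm has worst-case excess empirical risk $\Omega(LD\min\{1,d/(n\varepsilon)\})$, already for linear losses on a ball. Part (b) is therefore optimal up to the factor $\Gamma^2$. When its condition on $n\varepsilon$ fails, any fixed point of $\mathcal K$ satisfies the same risk bound.

## V. Discussion

The dimension-free mixing bounds for P-LMC are strongest at step sizes where the chain may be a poor sampler of $\pi$. We have shown that the biased chain is useful in its own right. It explores a non-convex landscape at a rate set by the Gaussian width, and it retains the pure privacy of the exponential mechanism.

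The results have two main limitations. First, the non-convex optimization guarantee concerns the best iterate. Its proof cancels the gradient instead of exploiting it, and it does not show that $\pi^\eta$ concentrates on global minimizers. Second, the privacy results assume full batches, and without convexity their worst-case bound is exponential in $\beta MD^2$. It remains open whether the logarithm in (1) is necessary for gradient updates, and whether a Metropolis correction gives a last-iterate version of Corollary 1.

## Appendix A: Proof of Theorem 1

We write $\Pi$ for $\Pi_{\mathcal K}$. We use that $\Pi$ and $\mathrm{id}-\Pi$ are $1$-Lipschitz, and that

$$\langle v-\Pi v,\;z-\Pi v\rangle\le0\qquad\text{for all }v\in\mathbb R^d,\ z\in\mathcal K.\tag{2}$$

*Proof of Proposition 1:* Since $P\in\mathcal K$, we have $\mathbb E\langle\sigma Z,P\rangle\le\sigma w$. Also,

$$\mathbb E\langle\sigma Z,P\rangle=\mathbb E\langle\sigma Z,P-\Pi y\rangle\le\sigma^2d.$$

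This proves the first claim. By (2),

$$\|P-z\|^2\le\langle y-z,P-z\rangle+\langle\sigma Z,P-z\rangle\le\tfrac12\|y-z\|^2+\tfrac12\|P-z\|^2+\langle\sigma Z,P-z\rangle .$$

Rearranging and taking expectations proves the second. ∎

By the Markov property, it suffices to prove Theorem 1 for $k=N$ and a deterministic $X_0$. Let $\sigma_j=\sqrt{2\eta_j}$ be the noise level of the $j$th step. Given weights $\lambda_j\in[0,1]$, define an auxiliary chain by $Y_0=X_0$ and

$$Y_j=\Pi\big[(1-\lambda_j)Y_{j-1}+\lambda_jx^\star+\sigma_jZ_j\big].$$

Let $R_j=\mathbb E\|Y_j-x^\star\|^2$. Proposition 1 gives

$$R_j\le(1-\lambda_j)^2R_{j-1}+2\sigma_j^2d_{\eta_j}.\tag{3}$$

Let $\mathbf P$ be the joint law of the batches and the pre-projection points of P-LMC. Let $\mathbf Q$ be the corresponding law for the auxiliary chain, which draws batches from the same distribution and ignores them.

Given the past and the current batch, the next pre-projection point is Gaussian with covariance $\sigma_j^2\mathbb I_d$ under both laws. The two means differ by at most $\lambda_j\|Y_{j-1}-x^\star\|+\eta_j\beta L$. The chain rule therefore gives

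$$\mathsf{KL}(\mathbf Q\|\mathbf P)\le\mathcal I:=\sum_{j=1}^N\Big(\frac{\lambda_j^2R_{j-1}}{\sigma_j^2}+\frac{\sigma_j^2\beta^2L^2}{4}\Big).$$

Let $A$ be the event that the endpoint is within distance $\rho$ of $x^\star$. If $R_N\le\rho^2/2$, then $\mathbf Q(A)\ge1/2$ by Markov's inequality. Data processing gives $\mathsf{KL}(\mathbf Q\|\mathbf P)\ge\mathbf Q(A)\log(1/\mathbf P(A))-\log2$. Hence

$$\mathbf P(A)\ge\tfrac14e^{-2\mathcal I}.\tag{4}$$

*Part (a).* Take $\lambda_j=1/(N-j+1)$. Since $\lambda_N=1$, (3) gives $R_N\le2\sigma^2d_\eta=\rho^2/2$. For $j<N$, dividing (3) by $(N-j)^2$ yields

$$\lambda_{j+1}^2R_j\le\lambda_j^2R_{j-1}+\frac{2\sigma^2d_\eta}{(N-j)^2}.$$

Using $\sum_{i\ge t}i^{-2}\le2/t$, we obtain $\lambda_j^2R_{j-1}\le D^2/N^2+4\sigma^2d_\eta\lambda_j$. Since $D^2/\rho^2\le N\le2D^2/\rho^2$ and $\rho^2=4\sigma^2d_\eta$,

$$\mathcal I\le\frac{D^2}{N\sigma^2}+4d_\eta(1+\log N)+\frac{N\sigma^2\beta^2L^2}{4}\le4d_\eta(2+\log N)+\frac{\beta^2L^2D^2}{8d_\eta}.$$

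Now apply (4).

*Part (b).* Take $\lambda_j=1$ and set $\sigma_0=2\sigma_1$. The choice of $N$ gives $D^2\le2\sigma_0w$ and $\sigma_0\le D^2/w$. Together with (3), this shows that $R_j\le2\sigma_jw$ for all $j\ge0$. In particular, $R_N\le\rho^2/2$. Moreover,

$$\mathcal I\le\sum_{j=1}^N\Big(\frac{4w}{\sigma_j}+\frac{\sigma_j^2\beta^2L^2}{4}\Big)\le\frac{8w}{\sigma_N}+\frac{\sigma_0^2\beta^2L^2}{12}\le\frac{32w^2}{\rho^2}+\frac{\beta^2L^2D^4}{12w^2}.$$

Again (4) gives the claim. ∎

*Proof of Corollary 1:* Let $x^\star$ minimize $F$ on $\mathcal K$. The point $x^+=\Pi[x-\nabla F(x)/M]$ minimizes $z\mapsto\langle\nabla F(x),z-x\rangle+\frac M2\|z-x\|^2$ over $\mathcal K$. Using smoothness twice,

$$F(x^+)\le F(x)+\langle\nabla F(x),x^\star-x\rangle+\tfrac M2\|x^\star-x\|^2\le F(x^\star)+M\|x-x^\star\|^2 .$$

It thus suffices that some iterate comes within distance $\rho$ of $x^\star$.

Let $p$ be the lower bound in Theorem 1. It holds for each block of $N$ steps conditionally on the past, so we may take $k_0=N\lceil1/p\rceil$. In the first case, $8\eta d_\eta=\rho^2$ implies $d_\eta=\min\{d,4w^2/\rho^2\}$. The stated bounds on $\log k_0$ follow from the conditions on $\beta$ and from $w^2/\rho^2\ge D^2/(2\pi\rho^2)\ge1/(2\pi)$. ∎

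## Appendix B: Proof of Theorem 2

Define

$$h(s)=\begin{cases}\frac1{16}-\frac{s^2}2,&0\le s\le\frac14,\\[2pt] \frac12\big(\frac12-s\big)^2,&\frac14\le s\le\frac12,\\[2pt] 0,&s\ge\frac12.\end{cases}$$

Since $h'$ is continuous, $|h''|\le1$, and $|h'(s)|\le s$, the function $F(x)=-h(\|x\|)$ is $1$-smooth. Both $F$ and $\nabla F$ vanish where $\|x\|\ge1/2$.

Write points as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $\chi$ be the expected norm of a standard Gaussian in $\mathbb R^{d-1}$, so that $\chi\ge(d-1)/\sqrt d\ge\sqrt d/2$. Set $\varrho=W/\chi\le1$ and

$$\mathcal C=\{(t,y):\|y\|\le\varrho t\},\qquad\mathcal K=\mathcal C\cap\{\|x\|\le1\},\qquad X_0=(1,0).$$

Then $1\le D\le2$ and $w\le1+\varrho\chi\le2W$.

Fix a state $x=(t,y)\in\mathcal K$ with $\|x\|\ge1/2$, and note that $t\ge1/3$. Let $\xi=(\xi_0,\xi')=\sigma Z$. The next state is $x^+=\Pi_{\mathcal K}[x+\xi]$. Either $\|x^+\|=1$, or the norm constraint is inactive and $x^+=\Pi_{\mathcal C}[x+\xi]$.

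Since $\mathcal C$ is a cone, $\|\Pi_{\mathcal C}v\|^2=\|v\|^2-\mathrm{dist}(v,\mathcal C)^2$. Hence, for every $z\in\mathcal C$,

$$\|\Pi_{\mathcal C}[x+\xi]\|^2\ge\|x\|^2-\|z-x\|^2+2\langle\xi,z\rangle .$$

Let $a=\varrho t$ and $\theta=\min\{1,\sigma\chi/(4a)\}$, and choose

$$z=\big(t,\;(1-\theta)y+\theta a\,\xi'/\|\xi'\|\big)\in\mathcal C .$$

Then $\|z-x\|\le2\theta a$, and

$$\langle\xi,z\rangle=t\xi_0+(1-\theta)\langle\xi',y\rangle+\theta a\|\xi'\| .$$

This is a $\sqrt2$-Lipschitz function of $\xi$ with mean $\theta a\sigma\chi$. Gaussian concentration [11] gives, for $\lambda>0$,

$$\mathbb E\,e^{-\lambda\|\Pi_{\mathcal C}[x+\xi]\|^2}\le e^{-\lambda\|x\|^2}\exp\big(-\lambda(2\theta a\sigma\chi-4\theta^2a^2)+4\lambda^2\sigma^2\big).$$

By the choice of $\theta$,

$$2\theta a\sigma\chi-4\theta^2a^2\ge\theta a\sigma\chi=\min\Big\{a\sigma\chi,\frac{\sigma^2\chi^2}{4}\Big\}\ge\sigma^2\min\Big\{\frac W{3\sigma},\frac d{16}\Big\}.$$

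Take $\lambda=\frac1{64}\min\{d,W/\sigma\}$, so that the last exponential factor is at most one. With $V(x)=e^{-\lambda\|x\|^2}$, we conclude that $\mathbb EV(x^+)\le V(x)+e^{-\lambda}$.

Let $T$ be the first time that $\|X_T\|<1/2$. Then $\mathbb EV(X_{k\wedge T})\le(k+1)e^{-\lambda}$, while $V(X_T)\ge e^{-\lambda/4}$. Therefore

$$\mathbb P(T\le k)\le(k+1)e^{-3\lambda/4}.$$

Before time $T$, we have $F(X_j)=0$, and the refining gradient step does not move $X_j$. Since $3/256\ge1/100$, the theorem follows. ∎

*Proof of Proposition 2:* Let $a=3\sqrt{\alpha/M}$, and take the ball of radius $4a$ in $\mathbb R^m$. Its diameter is at most $D_0$, and its width is at most $4a\sqrt m\le w_0$. By a volume comparison, it contains $2^m$ points $z$ at pairwise distance at least $2a$.

Each function $F_z(x)=-4Ma^2h(\|x-z\|/(2a))$ is $M$-smooth and has minimum $-9\alpha/4$. It vanishes, together with its gradient, outside the open ball of radius $a$ around $z$, and these balls are disjoint.

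Run the algorithm with every answer equal to zero. Its $q$ queries and its output meet at most $q+1$ of the balls. For a uniformly random $z$, it therefore succeeds with probability at most $(q+1)2^{-m}$. ∎

## Appendix C: Proof of Theorem 3

Let $r=D/\sigma\ge1$, $s=\eta\Delta$, and $S_l=\sum_{q=0}^{l-1}c^{-2q}$. We begin with two lemmas. The first is where pure privacy originates.

**Lemma 1.** *Let $\phi:\mathcal K\to(0,\infty)$ be bounded and measurable, and set $\Phi(z)=\mathbb E\,\phi(\Pi[z+\sigma Z])$. If $\mathrm{dist}(z,\mathcal K)\le D$, then*

$$\|\nabla\log\Phi(z)\|\le\frac{2D+\sigma\sqrt d}{\sigma^2}.$$

*Proof:* Let $Y$ have density proportional to $\phi(\Pi y)e^{-\|y-z\|^2/(2\sigma^2)}$. Then $\nabla\log\Phi(z)=\mathbb E(Y-z)/\sigma^2$.

Write $\nu(y)=y-\Pi y$, and let $T_t(y)=\Pi y+t\nu(y)$ for $t>0$. By (2), $\Pi\circ T_t=\Pi$, so $T_t$ is a bijection with inverse $T_{1/t}$. For $t>1$, the map $T_t=\mathrm{id}+(t-1)\nu$ is $t$-Lipschitz, and hence expands volumes by at most $t^d$. Thus, for every measurable $g\ge0$,

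$$\int g(y)\,\mathrm dy\le t^d\int g(T_ty)\,\mathrm dy .$$

Apply this with $g(y)=\phi(\Pi y)e^{-\|T_{1/t}y-z\|^2/(2\sigma^2)}$, and put $\kappa=1-1/t$. Since $T_{1/t}y=y-\kappa\nu(y)$, we get

$$\mathbb E\exp\Big(\frac{2\kappa\langle Y-z,\nu(Y)\rangle-\kappa^2\|\nu(Y)\|^2}{2\sigma^2}\Big)\le t^d .$$

Use Jensen's inequality, divide by $\kappa$, and let $t\downarrow1$. This gives $\mathbb E\langle Y-z,\nu(Y)\rangle\le\sigma^2d$.

Now $\nu(Y)=(Y-z)-(\Pi Y-z)$ and $\|\Pi Y-z\|\le2D$. So $Q=(\mathbb E\|Y-z\|^2)^{1/2}$ satisfies $Q^2\le\sigma^2d+2DQ$, which implies $Q\le2D+\sigma\sqrt d$. ∎

**Lemma 2.** *For $z\in\mathbb R^d$, let $Y_1=\Pi[z+\sigma Z_1]$ and $Y_{i+1}=\Pi[\psi(Y_i)+\sigma Z_{i+1}]$. Let $g:\mathcal K\to[0,1]$ be measurable, and set $G(z)=\mathbb E\,g(Y_l)$. Either $G\equiv0$, or $G>0$ everywhere and $\sqrt{2\log(1/G)}$ is Lipschitz with constant $1/(\sigma\sqrt{S_l})$.*

*Proof:* Fix $z'\neq z$, and let $A=\|z-z'\|/(\sigma\sqrt{S_l})$. Run a second chain $Y'$ from $z'$ with noise $\sigma Z_i+V_i$, where

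$$V_i=\theta_ie_i,\qquad\theta_i=\frac{c^{-2i}}{U_i},\qquad U_i=\sum_{q=i}^lc^{-2q}.$$

Here $e_1=z-z'$ and $e_{i+1}=\psi(Y_i)-\psi(Y'_i)$, so $V_i$ is determined by $Z_1,\dots,Z_{i-1}$.

At step $i$, the pre-projection points differ by $(1-\theta_i)e_i$. Since $\theta_l=1$, we have $Y'_l=Y_l$. Moreover, $\|e_{i+1}\|\le c(1-\theta_i)\|e_i\|$, which gives $\|e_i\|\le c^{i-1}(U_i/U_1)\|z-z'\|$. It follows that

$$\sum_{i=1}^l\|V_i\|^2\le\frac{\|z-z'\|^2}{c^2U_1}=\sigma^2A^2 .$$

Define

$$\mathcal E=\exp\Big(-\sum_i\frac{\langle V_i,Z_i\rangle}{\sigma}-\sum_i\frac{\|V_i\|^2}{2\sigma^2}\Big).$$

Under the measure with density $\mathcal E$, the vectors $Z_i+V_i/\sigma$ are independent standard Gaussians. Hence $G(z')=\mathbb E[\mathcal E\,g(Y_l)]$.

For $p>1$, we have $\mathbb E\,\mathcal E^p\le e^{p(p-1)A^2/2}$. Hölder's inequality and $g\le1$ then give

$$G(z')\le e^{(p-1)A^2/2}\,G(z)^{1-1/p}.$$

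In particular, if $G$ vanishes at one point, it vanishes everywhere. Otherwise, write $G(z)=e^{-t^2/2}$ with $t\ge0$. If $t>A$, the choice $p=t/A$ gives $G(z')\le e^{-(t-A)^2/2}$. Thus $\sqrt{2\log(1/G(z'))}\ge t-A$, which also holds trivially if $t\le A$. Exchanging $z$ and $z'$ completes the proof. ∎

Set $\ell=\lceil r^2/\Lambda\rceil$, so that $r^2/\Lambda\le\ell\le2r^2$. Since $(c^2-1)r^2\le\Lambda$, we have $c^{2(\ell-1)}\le e$. Therefore

$$S_l\ge l/4\qquad\text{for }1\le l\le\ell.\tag{5}$$

*Step 1: The mixing time.* For $x,x'\in\mathcal K$, (5) gives

$$\frac{\|\psi(x)-\psi(x')\|}{\sigma\sqrt{S_\ell}}\le\frac{4r}{\sqrt\ell}\le4\sqrt\Lambda .$$

By Lemma 2, an event of probability at least $1/2$ under $\mathsf K^\ell(x)$ has probability at least $\exp(-(\sqrt{2\log2}+4\sqrt\Lambda)^2/2)\ge e^{-14\Lambda}$ under $\mathsf K^\ell(x')$. Hence $\mathsf{TV}(\mathsf K^\ell(x),\mathsf K^\ell(x'))\le1-e^{-14\Lambda}$. By submultiplicativity,

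$$t_{\rm mix}\le\ell\lceil e^{14\Lambda}\rceil\le2e^{14\Lambda}D^2/\eta .$$

*Step 2: Reduction to single steps.* Fix a measurable $A\subset\mathcal K$ and $\delta>0$. Define

$$\phi_0=\mathbf 1_A+\delta,\qquad\Phi_m(z)=\mathbb E\,\phi_m(\Pi[z+\sigma Z]),\qquad\phi_{m+1}=\Phi_m\circ\psi,$$

and let

$$a_m=\sup_{x\in\mathcal K}\big|\log\Phi_m(\psi'(x))-\log\Phi_m(\psi(x))\big| .$$

One step of $\mathsf K'$ sends $\phi_m$ to $\Phi_m\circ\psi'$, which lies between $e^{-a_m}\phi_{m+1}$ and $e^{a_m}\phi_{m+1}$. Induction on $k$, followed by integration over the initialization, gives

$$\Big|\log\frac{\mu'_k(A)+\delta}{\mu_k(A)+\delta}\Big|\le\sum_{m\ge0}a_m.\tag{6}$$

*Step 3: Basic estimates.* Let $H_m=\sqrt{2\log(\sup\phi_m/\inf\phi_m)}$. This sequence is nonincreasing, since $\phi_{m+1}$ is an average of values of $\phi_m$.

Apply Lemma 2 with $g=\phi_j/\sup\phi_j$, so that $G=\Phi_{j+l-1}/\sup\phi_j$. The function $\sqrt{2\log(1/G)}$ takes values in $[0,H_j]$. Hence $\log\Phi_{j+l-1}$ is Lipschitz with constant $H_j/(\sigma\sqrt{S_l})$. Using (5), $c\le2$, and the monotonicity of $S_l$, we obtain for $1\le l\le\ell$:

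$$H_{j+l}^2\le\frac{8rH_j}{\sqrt l},\qquad\qquad a_m\le\frac{2H_j}{\sqrt l}\cdot\frac s\sigma\quad\text{whenever }m+1\ge j+l.\tag{7}$$

To start the recursion, apply Lemma 1 on the convex set $\{z:\mathrm{dist}(z,\mathcal K)\le D\}$, which contains the ranges of $\psi$ and $\psi'$. It gives $a_0\le(2r+\sqrt d)s/\sigma$ and $H_1^2\le4r(2r+\sqrt d)\le(3r+\sqrt d)^2$. Alternatively, the Lipschitz bound above with $j=0$ and $l=1$ gives $a_0\le H_0s/\sigma$, and we also have $H_1\le H_0$. Thus

$$a_0\le\frac{\bar Hs}{\sigma},\qquad H_1\le\bar H,\qquad\text{where}\quad\bar H=\min\Big\{3r+\sqrt d,\ \sqrt{2\log(1+1/\delta)}\Big\}.\tag{8}$$

*Step 4: Blocks of doubling length.* Let $l_i=\min\{2^i,\ell\}$, $m_0=1$, and $m_{i+1}=m_i+l_i$. Set $J_i=\sqrt{l_i}\,H_{m_i}$.

Since $l_{i+1}\le2l_i$, the first bound in (7) gives $J_{i+1}^2\le16rJ_i$. By the arithmetic–geometric mean inequality, $J_{i+1}\le8r+J_i/2$. Consequently,

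$$J_i\le16r+2^{-i}\bar H .$$

There are at most $2l_i$ indices $m$ with $m_{i+1}\le m+1<m_{i+2}$. By the second bound in (7), applied with $j=m_i$ and $l=l_i$, their total contribution to (6) is at most $4J_is/\sigma$.

Let $I\ge0$ be the least integer with $2^I\ge\max\{\ell,\bar H/r\}$. Then $rI\le r\log_2(2\ell)+\bar H$. Summing over $i<I$ and adding $a_0$,

$$\sum_{m+1<m_{I+1}}a_m\le C\,\frac s\sigma\,\big(\bar H+r\log(2\ell)\big).\tag{9}$$

In addition, $l_I=\ell$ and $J_I\le17r$, so $H_{m_I}\le17\sqrt\Lambda$.

*Step 5: The remaining steps.* Let

$$\omega_j=e^{H_j^2/2}-1=\frac{\sup\phi_j-\inf\phi_j}{\inf\phi_j}.$$

The denominator is nondecreasing in $j$, and the numerator at least halves every $t_{\rm mix}$ steps. Also, $H_j^2\le2\omega_j$ and $\omega_{m_I}\le e^{145\Lambda}$. For $j\ge m_I+q\,t_{\rm mix}$, we therefore have

$$H_j\le\min\Big\{17\sqrt\Lambda,\ \sqrt{2^{1-q}e^{145\Lambda}}\Big\}.$$

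The second entry is $O(1)$ once $q$ is of order $\Lambda$, and it decays geometrically afterwards. Hence $\sum_{j\ge m_I}H_j\le C\Lambda^{3/2}t_{\rm mix}$.

Apply (7) with $l=\ell$ and $j=m+1-\ell$, and use $1/\sqrt\ell\le\sqrt\Lambda/r$. This yields

$$\sum_{m+1\ge m_{I+1}}a_m\le C\,\frac s\sigma\cdot\frac{\Lambda^2t_{\rm mix}}{r}.\tag{10}$$

*Conclusion.* We have $s/\sigma=\sigma\Delta/2$, $\sigma r=D$, and $\log(2\ell)\le2\log(D^2/\eta)$. Adding (9) and (10) gives

$$\sum_{m\ge0}a_m\le C\Delta\Big[\sigma\bar H+D\log\frac{D^2}{\eta}+\frac{\Lambda^2\eta\,t_{\rm mix}}{D}\Big].$$

With the first entry in (8), this is at most the quantity in (1), uniformly in $A$ and $\delta$. Letting $\delta\downarrow0$ in (6) proves the first claim.

With the second entry in (8), inequality (6) gives $\mu_k(A)-e^\varepsilon\mu'_k(A)\le(e^\varepsilon-1)\delta$, and the same holds with the two laws exchanged. This proves the second claim. ∎

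*Proof of Corollary 2:* Let $\psi$ and $\psi'$ be the full-batch updates of two neighboring datasets. Each moves a point by at most $\eta\beta L\le D$, and we may take $\Delta=2\beta L/n$.

By smoothness, we may take $c=1+\eta\beta M\le2$. Then $\Lambda\le1+\frac32\beta MD^2$, and the last term in the bracket of (1) is at most $2\Lambda^2e^{14\Lambda}D\le CDe^{C\beta MD^2}$.

For convex losses, a gradient step of length at most $1/M$ is $1$-Lipschitz [29], so $c=\Lambda=1$. The last term is then $O(D)$, and it is absorbed by the second term because $D^2/\eta\ge2$. ∎

## Appendix D: Proof of Theorem 4

*Part (a).* Let $\tau=\eta\beta\le1/M$. Convexity and smoothness give, for $z\in\mathcal K$,

$$F(X_{t+1})\le F(z)+\langle\nabla F(X_t),X_{t+1}-z\rangle+\tfrac M2\|X_{t+1}-X_t\|^2 .$$

By (2),

$$\tau\langle\nabla F(X_t),X_{t+1}-z\rangle\le\tfrac12\big(\|X_t-z\|^2-\|X_{t+1}-z\|^2-\|X_{t+1}-X_t\|^2\big)+\langle\sigma Z_t,X_{t+1}-z\rangle .$$

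Suppose that $z$ is determined by $X_0,\dots,X_t$. Combining the two inequalities with Proposition 1 gives

$$\mathbb EF(X_{t+1})\le\mathbb EF(z)+\frac{\mathbb E\|X_t-z\|^2-\mathbb E\|X_{t+1}-z\|^2}{2\tau}+\kappa,\qquad\kappa=\frac{2d_\eta}{\beta}.\tag{11}$$

Let $v_t=\mathbb EF(X_t)-\min_{\mathcal K}F$, and let $\bar v_i$ be the average of $v_{k-i+1},\dots,v_k$. Summing (11) over the last $i$ steps with $z=X_{k-i}$ gives $\bar v_i\le v_{k-i}+\kappa$. For $i<j$, it follows that

$$(i+1)\bar v_{i+1}=i\bar v_i+v_{k-i}\ge(i+1)\bar v_i-\kappa .$$

Hence $v_k=\bar v_1\le\bar v_j+\kappa\log j$.

Summing (11) over the last $j$ steps, with $z$ a minimizer of $F$, gives $\bar v_j\le D^2/(2\tau j)+\kappa$. This proves part (a).

*Part (b).* The condition on $n\varepsilon$ says that $\beta LD\ge2d$. Since $\eta\beta\le D/L$, it follows that $\eta d\le D^2/2$. Also,

$$\frac1{\eta\beta}\le\frac LD\Big(1+\frac{MD}L\Big),$$

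so $\log(D^2/\eta)\le\Gamma$. Corollary 2 now gives a privacy parameter of at most $C\beta LD\Gamma/n=C\varepsilon/C_1$. This is at most $\varepsilon$ when $C_1$ is a sufficiently large universal constant.

Finally, apply part (a) with $j=\lceil n\varepsilon(1+MD/L)/d\rceil$, for which $\log j\le\Gamma$. We obtain

$$\mathbb EF(X_k)-\min_{\mathcal K}F\le\frac{LDd}{2n\varepsilon}+\frac{4d\,\Gamma}{\beta}\le5C_1\Gamma^2\,\frac{LDd}{n\varepsilon}.\qquad∎$$
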